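\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{{\cal X}}
\newcommand{\U}{{\cal U}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\Pb}{{\mathbb{P}}}
\newcommand{\Eb}{{\mathbb{E}}}
\newcommand{\one}{\mathds{1}}
\title{Optimal almost sure rates of adaptive recursive regression with limited memory for dependent functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a recursive estimator can converge almost surely to the value of a regression operator at a fixed curve, when the smoothness is unknown and the memory consists of $m_n\leq\ln n$ registers of $O(\ln n)$ bits, with $m_n$ slowly varying. If the small ball probability is of order $h^d$, $d\geq1$, and the H\"older exponent $\beta$ is unknown, the best rate is $(\Lambda_n/n)^{\beta/(2\beta+d)}$, where $\Lambda_n=\ln\ln n+(\ln n)/m_n$. To compete with the best bandwidth for every operator, the exact factor becomes $\ln\ln n+(\ln n)(\ln\ln\ln n)/m_n$. The upper bounds hold under arithmetic strong mixing of order greater than two, moment conditions and a joint small ball condition. The lower bounds apply to every estimator with that memory, already for independent data with binary responses and small ball probability of order $h^d$.\bigskip

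\noindent{\bf Classcode:} 62G08, 62G20, 62L12, 60F15, 68W27.
\end{abstract}

\section{Introduction}
This paper concerns the estimation of $r(\chi)=\Eb(Y|\X=\chi)$ at a fixed curve $\chi$, from a stream of scalar responses and functional covariates. Kernel methods for this model are presented by Ferraty and Vieu \cite{FV}, and Masry \cite{Masry} studied them under strong mixing. Amiri et al. \cite{ACT} introduced recursive versions, which keep a few running sums in place of the sample. For independent data they obtained the almost sure rate $[\ln\ln n/(nF(h_n))]^{1/2}$, where $F$ is the small ball probability at $\chi$. Amiri and Thiam \cite{AT} treated mixing data with $\ln n$ in place of $\ln\ln n$, and noted the difficulty of recovering the smaller factor.

In both papers the theory concerns bandwidths fixed in advance, although a good choice depends on the unknown smoothness of $r$. The usual remedy is the method of Lepski \cite{Lepski,LMS}, a form of which was developed for functional data by Chagny and Roche \cite{CR}. It compares estimates for a growing number of bandwidths. The online procedure of Gu and Lafferty \cite{GL} also runs several estimates side by side. It is therefore natural to ask which almost sure rates remain possible when the estimator must both choose its bandwidth and keep a small memory.

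Memory constraints in nonparametric regression were considered by Zhang and Simon \cite{ZS} and by Quan and Lin \cite{QL}; see also the survey \cite{BOS}. There the whole function is estimated, and memory is needed to store the answer. Here the answer is a single number, and memory is needed to search for the bandwidth. Braverman et al. \cite{BGW,BGL} proved memory lower bounds for the majority of one or several streams of coins of a given length. We know of no earlier determination of almost sure adaptive rates under a memory constraint.

We find these rates, up to constants, for two notions of adaptation. Suppose that $F(h)$ is of order $h^d$ and that the number of registers is bounded. For an unknown H\"older exponent, the logarithmic factor is exactly $\ln n$. For competing with the best bandwidth for every operator, it is exactly $\ln n\,\ln\ln\ln n$. In both cases we give the whole transition to $\ln\ln n$ as the memory grows. The upper bounds hold under mixing and joint small ball conditions like those of \cite{AT}, and the lower bounds hold for independent data. So this kind of dependence does not affect the rates, whereas memory does.

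Section \ref{model} defines the memory constraint and the estimators. Section \ref{results} contains the assumptions and the theorems, which are proved in Section \ref{proofs}.

\section{Recursive regression estimates with limited memory}\label{model}
Let $(\X_i,Y_i)_{i\geq1}$ be a strictly stationary process, where $Y_i$ is real and $\X_i$ belongs to a space with semi-norm $\|\cdot\|$. Put
$$D_i=\|\X_i-\chi\|,\qquad F(h)=\Pb(D_1\leq h),\qquad B(h)=\sup_{0<t\leq h}\big|\Eb(Y_1|D_1\leq t)-r(\chi)\big|.$$
Thus $B$ is the monotone envelope of the bias of a local average.

Throughout, $(m_n)_{n\geq3}$ is nondecreasing, $1\leq m_n\leq\ln n$ and $m_{2n}/m_n\to1$. An \emph{estimator with $m_n$ registers} is a sequence of the form
$$M_n=\Phi_n(M_{n-1},\X_n,Y_n,\zeta),\qquad r_n=\Psi_n(M_n,\zeta),$$
where the state $M_n$ consists of $O(m_n\ln n)$ bits and $\zeta$ is a source of randomness independent of the data. The maps $\Phi_n,\Psi_n$ are measurable and otherwise arbitrary. The estimators of \cite{ACT,AT}, with their running sums kept to $O(\ln n)$ digits, correspond to $m_n=1$. Define
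$$\Lambda_n=\ln\ln n+\frac{\ln n}{m_n},\qquad \Lambda_n^*=\ln\ln n+\frac{\ln n\,\ln\ln\ln n}{m_n}.$$

We construct two estimators, $\hat r_n$ and $\hat r_n^*$. Both make Lepski's comparisons a few at a time. Each comparison is a sequential test which ends quickly when there is nothing to detect, as in sequential sparse recovery \cite{MN}.

\emph{Epoch} $j$ consists of the indices $2^j<i\leq2^{j+1}$. Let $L_j=\Lambda_{2^j}$ for $\hat r_n$ and $L_j=\Lambda^*_{2^j}$ for $\hat r_n^*$. For $j\geq j_0$, put
$$m=\lceil m_{2^j}\rceil,\qquad T=\lceil C_0L_j\rceil,\qquad N_j=\lfloor 2^j/(6T)\rfloor,$$
where $C_0$ and $j_0$ are large absolute constants. The epoch is read in blocks, and $N_j$ observations are discarded before each block. Responses are clipped to $[-2^j,2^j]$ and rounded to multiples of $2^{-j}$.

An integer $u\in\{0,\dots,j\}$ is called a \emph{depth}, and stands for the bandwidth $2^{-u}$. In a given block, $R(u)$ is the average of the responses with $D_i\leq2^{-u}$, clipped to $[-1,1]$. It is $0$ if there are none.

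\medskip\noindent{\it Step 1: tolerances.} Take the depths in decreasing order, $m$ at a time, with one block of length $N_j$ for each group. Let $\hat\kappa(u)$ be the number of indices of that block with $D_i\leq2^{-u}$, and let $\tilde\kappa(u)=\max_{u\leq w\leq j}\hat\kappa(w)$. Let $u^+$ be the largest depth with $\tilde\kappa(u^+)\geq j^3$. If there is none, set $\hat u_j=0$ and omit Step 2. For $u\leq u^+$, put
$$\tau(u)=2^{-\lfloor\log_4\tilde\kappa(u)\rfloor},\qquad a(u)=\max\{w\leq u^+:\tau(w)=\tau(u)\}.$$

\noindent{\it Step 2: tests.} There is one test for each $u\in\{1,\dots,u^+\}$. A trial of test $u$ on a block succeeds if
$$|R(a(u))-R(u-1)|\leq65\,\tau(u).$$
The score of a test is its number of successes minus its number of failures. The test is \emph{passed} as soon as its score reaches a margin $\lambda_j(u)$, defined below. On each of $T$ blocks of length $N_j$, try the $m$ deepest tests not yet passed, or all of them if fewer remain. At the end, let $\hat u_j$ be the deepest test not passed, or $0$ if there is none.

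\medskip\noindent{\it Step 3: estimation.} Let $q=5$ if $m\leq\ln j$, and $q=2\lceil\ln j\rceil+1$ otherwise. Compute $R(\hat u_j)$ on $q$ blocks of length $\lfloor T/q\rfloor N_j$. The median $\tilde r_j$ of these values is the output at all times $2^{j+1}\leq n<2^{j+2}$. For $j<j_0$, set $\tilde r_j=\hat u_j=0$.

\medskip
The margins are largest where earlier epochs suggest that a bias may appear. For $\hat r^*_n$ they are
\begin{equation}\label{margin2}
\lambda_j(u)=\left\lceil\ln\ln j+\ln\frac{j+1}{1+|u-\hat u_{j-1}|}\right\rceil.
\end{equation}
For $\hat r_n$, put $\ell_j=\log_2N_j$ and
\begin{equation}\label{margin1}
\hat v_{j,t}=\max_{2^t\leq i<j}\frac{\hat u_i-t}{\ell_i},\qquad
\lambda_j(u)=1+\max_t\left\lceil2\ln\frac{j}{1+|u-\hat v_{j,t}\ell_j|}-2t\right\rceil_+,
\end{equation}
where $t$ runs over the integers with $j_0\leq2^t<j$, and an empty maximum is $0$.

Each step uses at most $2TN_j$ observations, so the three steps fit in the epoch. The monotone integer sequence $\log_2\tau(u)$ takes $O(j)$ bits when its increments are written in unary. The set of passed tests, the numbers $\hat v_{j,t}$ (stored as pairs $(i,\hat u_i)$) and the previous output also take $O(j)$ bits. A test which has been tried stays active until it is passed. Hence only $O(m)$ scores, counts and sums are held at any time, and both estimators have $m_n$ registers.

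\section{Assumptions and main results}\label{results}
\subsection{Assumptions}
\begin{enumerate}
\item[(H1)] $\Eb(Y_1^2|\X_1)\leq1$, and $Y_1$ has moments of all orders.
\item[(H2)] The process $(\X_i,Y_i)$ is strongly mixing, with $\alpha(k)=O(k^{-\rho})$ for some $\rho>2$.
\item[(H3)] $F(0)=0$, $F(h)>0$ for $h>0$, and there is $c$ such that, for $h\leq1$ and $k\geq2$,
$$\Eb\big[(1+|Y_1|)(1+|Y_k|)\one_{\{D_1\leq h,\,D_k\leq h\}}\big]\leq cF(h)^2.$$
\item[(H4)] There are $d\geq1$ and $c_1,c_2>0$ such that $c_1h^d\leq F(h)\leq c_2h^d$ for $h\leq1$.
\end{enumerate}
Assumption (H1) means that a bound on the conditional second moment is known and has been scaled to one. The estimators use no other knowledge of the law. The mixing rate in (H2) is that of \cite{AT}, imposed here on the pairs. Assumption (H3) is a joint small ball condition of the type used in \cite{Masry,AT}. Assumption (H4) describes processes of fractal type. It is not needed in Theorem \ref{oracle}(i).

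The lower bounds are proved in the \emph{binary model}. There the pairs are i.i.d., $\X_1$ has any fixed law satisfying (H4), and $Y_1\in\{-1,1\}$ has conditional mean $r(\X_1)\in[0,1/2]$. The law of $\X_1$ may be known to the estimator. This model satisfies (H1)--(H3).

\subsection{Main results}
We first consider an unknown smoothness exponent.

\begin{theorem}\label{holder}
(i) Assume (H1)--(H4), and that $B(h)=O(h^\beta)$ for some $\beta>0$. Then
$$\limsup_{n\to\infty}\left[\frac n{\Lambda_n}\right]^{\frac\beta{2\beta+d}}|\hat r_n-r(\chi)|<\infty\quad a.s.$$
(ii) Let $0<\beta_0<\beta_1$, and let $\Lambda_n'>0$ satisfy $\liminf\Lambda'_n/\Lambda_n=0$. For every estimator $r_n$ with $m_n$ registers, there are $\beta\in(\beta_0,\beta_1)$ and an operator $r$ with $|r(x)-r(\chi)|=O(\|x-\chi\|^\beta)$ such that, in the binary model,
$$\limsup_{n\to\infty}\left[\frac n{\Lambda'_n}\right]^{\frac\beta{2\beta+d}}|r_n-r(\chi)|=\infty\quad a.s.$$
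\end{theorem}

With a bounded number of registers, the factor $\ln n$ found in \cite{AT} can thus be kept when $\beta$ is unknown. It then cannot be improved, even for independent data. The factor $\ln\ln n$ of \cite{ACT} is attainable for all $\beta$ if and only if $\liminf m_n\ln\ln n/\ln n>0$.

The next theorem compares the estimator with the best bandwidth, whatever the shape of the bias. Put
$${\cal R}_n(\Lambda)=\min_h\left\{B(h)+\left[\frac{\Lambda}{nF(h)}\right]^{1/2}\right\},$$
where $h$ runs over the powers of two in $[4/n,1]$ such that $nF(h)\geq(\ln n)^5$.

\begin{theorem}\label{oracle}
(i) Under (H1)--(H3),
$$\limsup_{n\to\infty}\frac{|\hat r_n^*-r(\chi)|}{{\cal R}_n(\Lambda_n^*)}<\infty\quad a.s.$$
(ii) Let $0<\Lambda_n'=o(\Lambda^*_n)$. For every estimator $r_n$ with $m_n$ registers, there is a Lipschitz operator $r$ such that, in the binary model,
$$\limsup_{n\to\infty}\frac{|r_n-r(\chi)|}{{\cal R}_n(\Lambda_n')}=\infty\quad a.s.$$
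\end{theorem}

Under the differentiability condition of \cite{AT}, one has $B(h)=O(h)$. With $m_n=\ln n$, part (i) then gives the rate $h_n+[\ln\ln n/(nF(h_n))]^{1/2}$ under mixing, for all admissible sequences $h_n$ at once. If $-\ln F(h)$ is of order $h^{-a}$ and $B(h)=O(h^\beta)$, it gives $(\ln n)^{-\beta/a}$ for any $m_n$. Our lower bounds do not concern this exponential case, in which logarithmic factors in the sample size do not affect the rate.

Informally, the triple logarithm arises as follows. The difficult epochs are those in which a bias becomes visible far from the last one. A fixed operator can produce about $\ln\ln n$ such epochs before time $n$. The $k$th must be handled with error probability about $1/k$, which requires about $\ln k$ trials at each of $\ln n$ bandwidths.

\section{Proofs}\label{proofs}
The letter $c$ denotes positive constants which may depend on the law, but not on $j$ or $n$. We write $\asymp$ for equality up to such constants. Statements about epoch $j$ are meant for large $j$. Put
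$$\mu(u)=\Eb(Y_1|D_1\leq2^{-u}),\quad \kappa_j(u)=N_jF(2^{-u}),\quad \sigma_j(u)=\kappa_j(u)^{-1/2},\quad \Delta(u)=|\mu(a(u))-\mu(u-1)|.$$
Note that $|\mu(u)|\leq1$ and $N_{j+1}/N_j\to2$. For $2^{j+1}\leq n<2^{j+2}$, $N_j$ is of order $n/\Lambda_n$ or $n/\Lambda_n^*$, according to the estimator.

We shall use L\'evy's form of the Borel--Cantelli lemma \cite{HH}: if $({\cal G}_k)$ is a filtration and $E_k\in{\cal G}_k$, then, almost surely, infinitely many $E_k$ occur if and only if $\sum_k\Pb(E_k|{\cal G}_{k-1})=\infty$.

\subsection{Preliminary lemmas}
Lemmas \ref{moment}--\ref{tests} serve for the upper bounds and assume (H1)--(H3).

\begin{lemma}\label{moment}
Consider a block of length $N$ in epoch $j$. Let $C$ be the number of its indices with $D_i\leq2^{-u}$, and let $\kappa=NF(2^{-u})$. Then ${\rm Var}(C)\leq c\kappa$. If $\kappa\geq j^3/2$, then $\|R(u)-\mu(u)\|_2\leq c\kappa^{-1/2}$. There is an integer $u^0$, independent of $j$, such that the last constant can be taken equal to $5$ for $u\geq u^0$.
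\end{lemma}
{\it Proof.} Put $p=F(2^{-u})$. Let $g_i$ be either $\one_{\{D_i\leq2^{-u}\}}-p$ or $(Y_i-\mu(u))\one_{\{D_i\leq2^{-u}\}}$. Then $\Eb g_i=0$ and $\Eb g_i^2\leq p$. By (H3), $|\Eb g_1g_{1+k}|\leq cp^2$. Davydov's inequality \cite{HH} gives $|\Eb g_1g_{1+k}|\leq8\alpha(k)^{1-2/b}\|g_1\|_b^2$ for $b>2$. For large $b$ this is at most $ck^{-\rho'}$, with $\rho'>2$. Summing the smaller of the two bounds over $k$, we get
$${\rm Var}\Big(\sum g_i\Big)\leq\kappa\big(1+cp^{1-2/\rho'}\big).$$
This is at most $2\kappa$ when $u$ exceeds some $u^0$.

Let $S$ be the sum of the variables of the second kind, computed with the clipped and rounded responses. This modification changes each term by at most $c2^{-j}$ in $L^2$, and so changes the sum by at most $c$. Finally,
$$\kappa|R(u)-\mu(u)|\leq C|R(u)-\mu(u)|+2|C-\kappa|\leq|S|+2|C-\kappa|.$$
The lemma follows, since $3\sqrt2<5$.\hfill$\square$

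\begin{lemma}\label{pilot}
Let $A_j$ be the event that $|\hat\kappa(u)-\kappa_j(u)|\leq\frac12\max(\kappa_j(u),j^3)$ for every depth $u$. Then $\Pb(A_j^c)\leq cj^{-2}$, and the following hold on $A_j$.
\begin{enumerate}
\item[(a)] Every depth with $\kappa_j(u)\geq2j^3$ satisfies $u\leq u^+$. Every $u\leq u^+$ satisfies $\kappa_j(u)\geq j^3/2$ and $\sigma_j(u)/2\leq\tau(u)\leq3\sigma_j(u)$.
\item[(b)] If $u\leq w\leq u^+$, then $|\mu(u)-r(\chi)|\leq B(2^{-w})+\sum_{u<u'\leq w}\Delta(u')$.
\item[(c)] If $u\leq w\leq u^+$ and $\Delta(u')\leq x\tau(u')$ for all tests $u'>u$, then $|\mu(u)-\mu(w)|\leq4x\tau(w)$.
\end{enumerate}
\end{lemma}
{\it Proof.} The bound on $\Pb(A_j^c)$ follows from Chebyshev's inequality, and the first claim in (a) is immediate. Since $\hat\kappa(u^+)\geq j^3$, we have $\kappa_j(u^+)\geq j^3/2$ on $A_j$. By monotonicity, for $u\leq u^+$ we get $\kappa_j(u)\geq j^3/2$ and $\kappa_j(u)/2\leq\tilde\kappa(u)\leq2\kappa_j(u)$. This proves (a).

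The map $u\mapsto a(u+1)$ increases the depth and changes $\mu$ by $\Delta(u+1)$. Iterating it until the depth is at least $w$ gives (b). Now iterate it from $u$ until $a(w)$ is reached. The tolerances of the tests used are distinct powers of two, all at most $\tau(w)$. Hence $|\mu(u)-\mu(a(w))|\leq2x\tau(w)$. The same bound holds with $w$ in place of $u$, and (c) follows.\hfill$\square$

\medskip
Call test $u$ \emph{easy} if $u>u^0$ and $\Delta(u)\leq\tau(u)$. Let $b_j$ be the deepest test which is not easy, or $0$ if there is none. Let $\Hc_j$ be the $\sigma$-field of the observations up to the end of Step 1 of epoch $j$. The tolerances, the margins and $b_j$ are $\Hc_j$-measurable.

\begin{lemma}\label{tests}
There are constants $x_0,x_1\geq1$ and events $G_j\in\Hc_{j+1}$, with $\Pb(G_j^c)\leq j^{-2}$, such that on $A_j$:
\begin{enumerate}
\item[(a)] $\Pb(G_j\cap\{\hat u_j>b_j\}|\Hc_j)\leq j^{-2}$;
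\item[(b)] if $\Delta(u)\geq x\tau(u)$ with $x\geq x_0$, then $\Pb(G_j\cap\{\text{test $u$ is passed}\}|\Hc_j)\leq(x_0/x)^{2\lambda_j(u)}$;
\item[(c)] $\Pb(G_j\cap\{|\tilde r_j-\mu(\hat u_j)|>x_1\sigma_j(\hat u_j)\}|\Hc_j)\leq j^{-2}$.
\end{enumerate}
\end{lemma}
{\it Proof.} For each block of Steps 2 and 3, consider the $O(j^3)$ events
$$\{|R(w)-R(w')|\leq65\cdot2^{-l}\},\qquad\{|R(w)-\mu(w)|>x_1\sigma_j(w)\},\qquad0\leq w,w',l\leq j.$$
Let $E$ be one of them, and let ${\cal F}$ be generated by the observations before the gap which precedes the block. Then $\Eb|\Pb(E|{\cal F})-\Pb(E)|\leq2\alpha(N_j)$. Define $G_j$ as the event that $|\Pb(E|{\cal F})-\Pb(E)|\leq2^{-j}$ for all these blocks and events. By Markov's inequality and (H2),
$$\Pb(G_j^c)\leq cj^3T2^j\alpha(N_j)\leq j^{-2}.$$
A violation at a block is determined before that block is read. The nonnegative supermartingales below are set to zero from the first violation on. We may therefore compute as if all conditional probabilities were within $2^{-j}$ of the unconditional ones.

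(a) For an easy test, Lemmas \ref{moment} and \ref{pilot} show that $R(a(u))-R(u-1)$ is within $20\tau(u)$ of $\mu(a(u))-\mu(u-1)$ in $L^2$. So a trial fails with conditional probability at most $(20/64)^2+2^{-j}\leq0.1$. If $\xi=\pm1$ is the change of the score, the conditional mean of $3^{-\xi}$ is at most $0.6$. By convexity, the same is true when $\xi$ is the average change of $m$ easy tests tried on one block.

Put $T'=\lfloor T/2\rfloor$ and $\Sigma=\sum_u\lambda_j(u)$. As long as at least $m$ tests deeper than $b_j$ remain, only such tests are tried, and their total score is at most $\Sigma$. This lasts for $T'$ blocks with probability at most $3^{\Sigma/m}0.6^{T'}$. Afterwards, every remaining test deeper than $b_j$ is tried on every block. A given easy test is tried $T'$ times without being passed with probability at most $3^{\lambda_j(u)}0.6^{T'}$. The probability in (a) is thus at most
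\begin{equation}\label{span}
\big(3^{\Sigma/m}+j3^{\max_u\lambda_j(u)}\big)0.6^{T'}.
\end{equation}
For both estimators, $\max_u\lambda_j(u)\leq3\ln j$. For the margins \eqref{margin2},
$$\Sigma\leq j(1+\ln\ln j)+2\sum_{i=1}^{j+1}\ln\frac{j+1}i\leq j(1+\ln\ln j)+2(j+1).$$
In \eqref{margin1}, the term of index $t$ exceeds an integer $i\geq0$ for at most $2je^{-t-i/2}$ values of $u$, so that $\Sigma\leq11j$. In both cases $\Sigma/m+\ln j$ is at most an absolute multiple of $L_j$. Hence \eqref{span} is at most $j^{-2}$ if $C_0$ is large enough.

(b) Let $x\geq130$. By Chebyshev's inequality, a trial succeeds with conditional probability at most $cx^{-2}+2^{-j}$. Also $x\leq\Delta(u)/\tau(u)\leq2\cdot2^{j/2}$. So this probability is at most $p=x_0^2/(2x^2)\leq1/2$, for a suitable $x_0\geq130$. The score, used as an exponent of $(1-p)/p$, then gives a supermartingale. It reaches $\lambda$ with probability at most $(p/(1-p))^\lambda\leq(2p)^\lambda$.

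(c) Each of the $q$ values is farther than $x_1\sigma_j(\hat u_j)$ from $\mu(\hat u_j)$ with conditional probability at most $p=c/(x_1^2\lfloor T/q\rfloor)$. The median is that far with probability at most $2^qp^{(q+1)/2}$. If $q=5$, then $T\geq cj/\ln j$ and this is $O((\ln j/j)^3)$. Otherwise $q\geq2\ln j$, and it suffices to choose $x_1$ such that $4p\leq e^{-2}$.\hfill$\square$

\medskip
We turn to the lower bounds. The next lemma limits the number of alternatives which a small memory can follow at once. Its proof uses the information measure of Braverman et al. \cite{BGW}, and their idea of weighing it against the variance retained in the memory. We derive a bound on Kullback--Leibler divergences, because we must control error probabilities which tend to zero.

A \emph{program with $s$ bits} is a sequence $M_t=\Phi_t(M_{t-1},Y_t)$, $1\leq t\leq n$, with $M_0$ fixed and at most $2^s$ possible values of each $M_t$.

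\begin{lemma}\label{info}
Let $Y_1,\dots,Y_n\in\{-1,1\}$ be independent, with means $y_i\in[-1/2,1/2]$ under $\Pb_0$ and $y_i+\theta_{u,i}$ under $\Pb_u$, where $u$ belongs to a finite set $\U$. Let $\pi_{u,i}\geq0$ satisfy $\sum_u\pi_{u,i}\leq1$, and let $1\leq l_0<l_1\leq n$ be integers. Suppose that, for all $u$, all $l\in[l_0,l_1]$ and all sets $I$ of at most $l$ consecutive indices,
$$\sum_{i\in I}|\theta_{u,i}|\leq\frac14,\qquad\sum_{i\in I}\frac{\theta_{u,i}^2}{\pi_{u,i}}\leq\nu l\qquad(0/0=0).$$
For a program with $s$ bits, let ${\rm KL}_u={\rm KL}(\Pb_0^{M_n}\|\Pb_u^{M_n})$. Then
$$\sum_{u\in\U}{\rm KL}_u\leq\frac{36\,\nu ns}{\ln(l_1/l_0)}.$$
\end{lemma}
{\it Proof.} Put $\xi_i=(Y_i-y_i)/(1-y_i^2)$, so that $|\xi_i|\leq2$. For $i\leq t$, put
$$\iota(i,t)=\Eb_0\big[\Eb_0(\xi_i|Y_1,\dots,Y_{i-1},M_t)^2\big].$$
By Pinsker's inequality, $\iota(i,t)$ is at most $4$ times the conditional mutual information of $Y_i$ and $M_t$ given $Y_1,\dots,Y_{i-1}$. The chain rule then gives
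\begin{equation}\label{budget}
\sum_{i\leq t}\iota(i,t)\leq4s\ln2\leq3s.
\end{equation}

Cut $\{1,\dots,n\}$ into at most $2n/l_1$ segments of length at most $l_1$. Fix $u$ and a segment $(t_0,t_1]$, and define
$$Z_t=\prod_{t_0<i\leq t}(1+\theta_{u,i}\xi_i)\in[1/2,2],\qquad W=\Eb_0(Z_{t_1}|M_{t_0},M_{t_1})-1.$$
The states at the ends of the segments form a Markov chain under both laws. The likelihood ratio of the transition across $(t_0,t_1]$ is $1+W$. We have $\Eb_0W=0$, and $-\ln(1+w)\leq-w+w^2$ for $w\geq-1/2$. Therefore
\begin{equation}\label{chain}
{\rm KL}_u\leq\sum_{\rm segments}\Eb_0W^2.
\end{equation}

Let $W_t=\Eb_0(W|Y_1,\dots,Y_t)$ and $V_t=\Eb_0W_t^2$. Then $W_{t_0}=0$, and $W_t$ is a function of $(M_{t_0},M_t)$. Fix an integer $l\in[l_0,l_1]$ and put $t(i,l)=\min(i+l-1,t_1)$. Since $Z_{t_1}-1=\sum_i\theta_{u,i}\xi_iZ_{i-1}$, the martingale property gives
$$\Eb_0W^2=\Eb_0[W(Z_{t_1}-1)]=\sum_i\theta_{u,i}\Eb_0\big[\xi_iZ_{i-1}(W_{t(i,l)}-W_{i-1})\big].$$
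The factor multiplying $\xi_i$ is a function of $Y_1,\dots,Y_{i-1}$ and $M_{t(i,l)}$. Two applications of the Cauchy--Schwarz inequality yield
$$(\Eb_0W^2)^2\leq4\sum_i\pi_{u,i}\,\iota(i,t(i,l))\;\sum_i\frac{\theta_{u,i}^2}{\pi_{u,i}}\big(V_{t(i,l)}-V_{i-1}\big).$$
Each increment $V_t-V_{t-1}\geq0$ enters the last sum for at most $l$ consecutive values of $i$. That sum is thus at most $\nu l\,\Eb_0W^2$. With \eqref{chain}, we obtain
$$\frac1l\sum_u{\rm KL}_u\leq4\nu\sum_{i=1}^n\iota(i,t(i,l)).$$

Now sum over $l=l_0,\dots,l_1$. A pair $(i,t)$ appears at most once, unless $t$ ends a segment, in which case it appears at most $l_1$ times. By \eqref{budget}, the right-hand sides add up to at most $4\nu(3sn+6sn)$.\hfill$\square$

\medskip
From now on in this subsection, we work in the binary model. Fix $\gamma\in(0,1)$ and put $\eta=(1-\gamma)/10$. Call a depth $u$ \emph{admissible for $n$} if $n^{-\gamma-\eta}\leq2^{-du}\leq n^{-\gamma}$. Call the design \emph{regular at $n$} if, for every admissible $u$, each set of $l\geq n^{\gamma+2\eta}$ consecutive indices in $\{1,\dots,n\}$ contains at most $2c_2l2^{-du}$ indices with $D_i\leq2^{-u}$. By Chernoff's bound, this fails with probability at most $n^3\exp(-cn^\eta)$. So the design is almost surely regular at all large $n$.

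For $1\leq\Gamma\leq(\ln n)^2$ and an admissible $u$, define the bump
$$g_u(x)=\epsilon_u\min\big\{1,(2-2^{u+1}\|x-\chi\|)_+\big\},\qquad\epsilon_u=(\Gamma2^{du}/n)^{1/2}.$$
It equals $\epsilon_u$ on the ball of radius $2^{-u-1}$ about $\chi$, and vanishes outside the ball of radius $2^{-u}$. For large $n$ we have $n^{-1/2}\leq\epsilon_u\leq n^{-4\eta}$.

\begin{lemma}\label{testing}
Let $n$ be large, fix a design which is regular at $n$, and let $\U$ consist of $K$ consecutive admissible depths. Let the responses have means $y_i\in[0,1/2]$ under $\Pb_0$ and $y_i+g_u(\X_i)$ under $\Pb_u$. For every program with $s$ bits and every decision $\varphi=\varphi(M_n)\in\{0,1\}$,
\begin{equation}\label{error}
\Pb_0(\varphi=1)+\frac1K\sum_{u\in\U}\Pb_u(\varphi=0)\geq\max\left\{\frac12\exp\Big(-\frac{c\Gamma s}{K\ln n}\Big),\;1-\frac{ce^{c\Gamma}}{\sqrt K}\right\},
\end{equation}
where $c$ depends only on $\gamma$, $d$ and $c_2$.
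\end{lemma}
{\it Proof.} We apply Lemma \ref{info} with $\theta_{u,i}=g_u(\X_i)$, $l_0=\lceil n^{\gamma+2\eta}\rceil$ and $l_1=\lceil n^{\gamma+3\eta}\rceil$. If $D_i\leq2^{-u}$, let $z$ be the largest element of $\U$ with $D_i\leq2^{-z}$, and put $\pi_{u,i}=(1-2^{-d/2})2^{-d(z-u)/2}$. Otherwise put $\pi_{u,i}=0$. By regularity,
$$\sum_{i\in I}\theta_{u,i}\leq cl_12^{-du}\epsilon_u\leq c\Gamma^{1/2}n^{-2\eta},\qquad
\sum_{i\in I}\frac{\theta_{u,i}^2}{\pi_{u,i}}\leq c\epsilon_u^2\sum_{z\geq u}2^{d(z-u)/2}\,l2^{-dz}\leq\frac{c\Gamma l}n.$$
Hence $\sum_u{\rm KL}_u\leq c\Gamma s/\ln n$. The Bretagnolle--Huber inequality \cite{Tsy} states that $\Pb_0(\varphi=1)+\Pb_u(\varphi=0)\geq\frac12e^{-{\rm KL}_u}$. Jensen's inequality now gives the first bound.

The second bound is the usual argument of adaptive testing \cite{Spo}. Let $Z^u$ be the likelihood ratio of the whole sample. Then
$$\Eb_0Z^uZ^w-1\leq\exp\Big(\frac43\sum_i\theta_{u,i}\theta_{w,i}\Big)-1\leq\exp\big(c\Gamma2^{-d|u-w|/2}\big)-1\leq2^{-d|u-w|/2}e^{c\Gamma}.$$
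So $K^{-1}\sum_uZ^u$ has variance at most $ce^{c\Gamma}/K$ under $\Pb_0$. Its standard deviation bounds the total variation distance between $\Pb_0$ and $K^{-1}\sum_u\Pb_u$.\hfill$\square$

\medskip
We now combine infinitely many of these testing problems in one operator. Fix an estimator $r_n$ whose states up to time $n$ have at most $s_n=O(m_n\ln n)$ bits. Take deterministic numbers $n_k,\Gamma_k,K_k$, with $n_1$ large and
\begin{equation}\label{growth}
n_{k+1}\geq n_k^{\max(2/\gamma,\,1/\eta)},\qquad1\leq\Gamma_k\leq(\ln n_k)^2.
\end{equation}
At stage $k$ we are given a set $\U_k$ of $K_k$ consecutive depths admissible for $n_k$, which may depend on the earlier stages. With probability $1/2$, draw $u_k$ uniformly from $\U_k$ and add the bump $g_{u_k}$ with parameters $n_k,\Gamma_k$. Otherwise, put $u_k=\min\U_k$ and add nothing.

Let $r^{(k)}$ be the sum of the bumps added up to stage $k$, and let $r=\lim r^{(k)}$. Put $\varepsilon_k=(\Gamma_k2^{du_k}/n_k)^{1/2}$. By \eqref{growth}, the $u_k$ increase, $0\leq r\leq1/2$, and
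\begin{equation}\label{tail}
0\leq r-r^{(k)}\leq2n_k^{-4}=o(\varepsilon_k).
\end{equation}

\begin{lemma}\label{fixed}
Let $e_k$ be the right-hand side of \eqref{error} for $n_k,\Gamma_k,K_k$ and $s_{n_k}$. If $\sum e_k=\infty$, there is an outcome of the draws for which, almost surely, $|r_{n_k}-r(\chi)|\geq\varepsilon_k/3$ for infinitely many $k$.
\end{lemma}
{\it Proof.} Draw $r$ first, and then the data. Let $\varphi_k=1$ if $r_{n_k}-r^{(k-1)}(\chi)>\frac12\min_{u\in\U_k}\epsilon_u$, and $\varphi_k=0$ otherwise. Let $E_k$ be the event that $\varphi_k$ differs from the indicator that a bump was added at stage $k$. By \eqref{tail}, $E_k$ implies $|r_{n_k}-r(\chi)|\geq\varepsilon_k/3$ for large $k$.

Let ${\cal G}_k$ be generated by $\zeta$, all the $\X_i$, the first $k$ draws and $Y_1,\dots,Y_{n_k}$. The bumps of stages $k$ and later vanish outside the ball of radius $n_k^{-\gamma/d}$. One of $\X_1,\dots,\X_{n_{k-1}}$ falls in this ball with probability at most $c_2/n_{k-1}$. Thus, almost surely for all large $k$, this happens neither at stage $k$ nor at stage $k+1$, and the design is regular at $n_k$.

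For such $k$, condition on ${\cal G}_{k-1}$. The $k$th draw still has its original law. Given this draw, the responses with $n_{k-1}<i\leq n_k$ are independent with means $r^{(k)}(\X_i)$. Once $\zeta$, the design and the earlier responses are fixed, the estimator is a program with $s_{n_k}$ bits which ignores its first $n_{k-1}$ inputs. Lemma \ref{testing} gives $\Pb(E_k|{\cal G}_{k-1})\geq e_k/2$.

By L\'evy's lemma, infinitely many $E_k$ occur almost surely. Fubini's theorem completes the proof.\hfill$\square$

\subsection{Proofs of the main results}
\subsubsection{Proof of Theorem \ref{holder}}
(i) Put $v=1/(2\beta+d)$, $\psi_j=N_j^{-\beta v}$ and $w_j=\lfloor v\ell_j\rfloor+g$, where $g$ is a large integer. By (H4),
$$\sigma_j(u)\asymp\psi_j2^{d(u-v\ell_j)/2},\qquad B(2^{-u})\leq c\psi_j2^{-\beta(u-v\ell_j)}.$$
We can therefore fix $g$ so that, on $A_j$, we have $w_j\leq u^+$ and all tests deeper than $w_j$ are easy. By Lemmas \ref{pilot} and \ref{tests}, almost surely for large $j$,
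\begin{equation}\label{good}
A_j\text{ and }G_j\text{ occur},\qquad\hat u_j\leq w_j,\qquad|\tilde r_j-\mu(\hat u_j)|\leq c\psi_j.
\end{equation}

Put $x=ex_0$. Let $z_j$ be the deepest test $u\leq w_j$ such that $\Delta(u)>x2^{(w_j-u)/4}\tau(u)$, or $0$ if there is none. If \eqref{good} holds and $\hat u_j\geq z_j$, then Lemma \ref{pilot}(b) gives
$$|\mu(\hat u_j)-r(\chi)|\leq c\psi_j+c\psi_j\sum_{i\geq0}2^{i/4-di/2}\leq c\psi_j.$$
It remains to show that only finitely many of the events
$$E_j=A_j\cap G_j\cap\{z_j\geq1\text{ and test }z_j\text{ is passed}\}$$
occur.

Call epoch $j$ \emph{critical} if $A_j$ occurs, $z_j\geq1$ and $w_j-z_j<4\log_2j$. This is an $\Hc_j$-measurable property. By Lemma \ref{tests}(b), $\Pb(E_j|\Hc_j)$ is at most $j^{-2}$ if $j$ is not critical, and at most $e^{-2\lambda_j(z_j)}\leq1/2$ if it is.

Let $j'$ be the last critical epoch before $j$ at which $E_{j'}$ did not occur, or $1$ if there is none. Distinct critical epochs $j$ at which $E_j$ does not occur have distinct values of $j'$. Consequently
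\begin{equation}\label{renew}
\Eb\sum_{j\text{ critical}}(j')^{-2}\leq2\,\Eb\sum_{j\text{ critical}}(j')^{-2}\one_{E_j^c}\leq2\sum_{i\geq1}i^{-2}<\infty.
\end{equation}

Fix a trajectory on which the first sum in \eqref{renew} is finite, and an integer $t\geq g$ with $2^t\geq j_0$ such that \eqref{good} holds for all $j\geq2^t$. In this paragraph, constants may depend on the trajectory. We may suppose that there are infinitely many critical epochs, and then $j'\to\infty$. When $j'\geq2^t$, test $z_{j'}$ was not passed, so $\hat u_{j'}\geq w_{j'}-4\log_2j'$. Together with \eqref{good}, this gives
$$v-c\frac{\ln j'}{j'}\leq\hat v_{j,t}\leq v.$$
At a critical epoch $j$, it follows that
$$1+|z_j-\hat v_{j,t}\ell_j|\leq c\ln j+cj\frac{\ln j'}{j'}\leq\frac{cj}{\sqrt{j'}}.$$
By \eqref{margin1}, $\lambda_j(z_j)\geq\ln j'-c$, and so $\Pb(E_j|\Hc_j)\leq c(j')^{-2}$. Thus $\sum_j\Pb(E_j|\Hc_j)<\infty$ almost surely, and L\'evy's lemma proves (i).

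\medskip\noindent
(ii) We may suppose that $\Lambda'_n\geq1$. Choose $\gamma$ and a nondegenerate closed interval $I_0$ such that every $v\in I_0$ satisfies $\gamma<dv<\gamma+\eta$ and equals $1/(2\beta+d)$ for some $\beta\in(\beta_0,\beta_1)$. The times $n_k$ will be taken from a subsequence along which $\Lambda'_n/\Lambda_n\to0$. Put
$$\Gamma_k=(\Lambda_{n_k}\Lambda'_{n_k})^{1/2},\qquad t_k=\log_2(n_k/\Gamma_k).$$
Given $I_{k-1}$, let $\U_k$ consist of the first $K_k=\lfloor t_k|I_{k-1}|\rfloor-1$ integers $u$ such that $[u,u+1]\subset t_kI_{k-1}$. These depths are admissible when $n_1$ is large. After the draw, put $I_k=[u_k/t_k,(u_k+1)/t_k]$. The lengths $|I_k|$ are deterministic, and hence so are the $K_k$.

We choose $n_k$ after $n_{k-1}$. As $n_k\to\infty$ along the subsequence, $K_k\geq|I_{k-1}|\ln n_k$ and $\Gamma_k=o(\Lambda_{n_k})$. If $\ln\ln n_k$ is the larger term of $\Lambda_{n_k}$, the second bound in \eqref{error} is close to $1$. Otherwise $\Gamma_ks_{n_k}/(K_k\ln n_k)$ is small, and the first bound is close to $1/2$. So we can choose $n_k$ satisfying \eqref{growth} with $e_k\geq1/4$.

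Take the outcome given by Lemma \ref{fixed}. The intervals $I_k$ shrink to a point $v=1/(2\beta+d)$, and $|u_k-vt_k|\leq1$. Hence
$$\varepsilon_k=2^{(du_k-t_k)/2}\asymp2^{-\beta u_k}\asymp(\Gamma_k/n_k)^{\beta/(2\beta+d)}.$$
Only the stages with $2^{-u_k-1}<\|x-\chi\|$ contribute to $r(x)-r(\chi)$, which is therefore $O(\|x-\chi\|^\beta)$. Since $\Gamma_k/\Lambda'_{n_k}\to\infty$, (ii) follows.\hfill$\square$

\subsubsection{Proof of Theorem \ref{oracle}}
(i) Put $x=ex_0$. Now let $z_j$ be the deepest test with $\Delta(u)>x\tau(u)$, or $0$ if there is none. Clearly $z_j\leq b_j$. We first prove that the events
$$S_j=A_j\cap G_j\cap\{z_j\leq\hat u_j\leq b_j\}$$
satisfy $\sum_j\Pb(S_j^c)<\infty$.

Call a pair of depths $u<w\leq j$ \emph{discordant at epoch $j$} if $\kappa_j(w)\geq j^3$ and $|\mu(u)-\mu(w)|>\sigma_j(w)$. Let $U_j$ be the largest first member $u$ of such a pair, or $0$ if there is none. This sequence is deterministic and $U_j\leq j$. It is eventually nondecreasing, because a discordant pair remains discordant. Fix an integer $g$ with $2^g>(12x)^2$. We claim that, on $A_j$,
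\begin{equation}\label{sandwich}
U_{j-g}\leq z_j\leq b_j\leq U_{j+g}+u^0+1.
\end{equation}

For the upper bound, take a test $u>U_{j+g}+u^0+1$. The pair $(u-1,a(u))$ is not discordant at epoch $j+g$, while $\kappa_{j+g}(a(u))\geq(j+g)^3$ by Lemma \ref{pilot}(a). Hence
$$\Delta(u)\leq\sigma_{j+g}(a(u))\leq\sigma_j(a(u))/2\leq\tau(u),$$
and the test is easy. For the lower bound, let $(u,w)$ be discordant at epoch $j-g$. Then $\kappa_j(w)\geq2j^3$, so $w\leq u^+$. If we had $z_j\leq u$, Lemma \ref{pilot}(c) would give $|\mu(u)-\mu(w)|\leq12x\sigma_j(w)\leq\sigma_{j-g}(w)$, a contradiction. This proves \eqref{sandwich}.

On $S_{j-1}\cap A_j$, we deduce that
$$1+|z_j-\hat u_{j-1}|\leq\delta_j:=U_{j+g}-U_{j-g-1}+u^0+2.$$
By Lemma \ref{tests}(b) and \eqref{margin2}, on $A_j\cap\{z_j\geq1\}$ the conditional probability that $G_j$ occurs and test $z_j$ is passed is at most
$$e^{-2\lambda_j(z_j)}\leq\frac{1+|z_j-\hat u_{j-1}|}{(j+1)(\ln j)^2}\leq\frac12.$$
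Distinguishing whether or not $S_{j-1}$ occurs, we get
$$\Pb(S_j^c)\leq\frac c{j^2}+\frac{\delta_j}{j(\ln j)^2}+\frac12\Pb(S_{j-1}^c).$$
The sum of the $\delta_j$ over $2^i\leq j<2^{i+1}$ telescopes and is at most $c2^i$. So the middle terms add up to at most $c\sum i^{-2}$, and $\sum_j\Pb(S_j^c)<\infty$.

Almost surely, for large $j$, the event $S_j$ occurs and $|\tilde r_j-\mu(\hat u_j)|\leq x_1\sigma_j(\hat u_j)$. Let $2^{j+1}\leq n<2^{j+2}$, and let $2^{-w}$ attain the minimum in ${\cal R}_n(\Lambda_n^*)$. If $w<u^0$, replace $w$ by $u^0$, which costs a constant factor. Then $w\leq j$ and $\kappa_j(w)\geq2j^3$, so $w\leq u^+$. Moreover
$$\epsilon:=B(2^{-w})+\sigma_j(w)\leq c\,{\cal R}_n(\Lambda_n^*).$$

Let $w^*$ be the largest depth not exceeding $u^+$ with $\tau(w^*)\leq3\epsilon$. Then $w^*\geq w$. Every test $u>w^*$ is easy, because $\Delta(u)\leq2B(2^{-w})\leq\tau(u)$. Hence $z_j\leq\hat u_j\leq w^*$, and Lemma \ref{pilot} gives
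$$|\mu(\hat u_j)-r(\chi)|\leq B(2^{-w})+4x\tau(w^*)\leq(1+12x)\epsilon,\qquad\sigma_j(\hat u_j)\leq2\tau(w^*)\leq6\epsilon.$$
Thus $|\hat r_n^*-r(\chi)|\leq c\epsilon$, which proves (i).

\medskip\noindent
(ii) Take $\gamma=1/5$, so that $\eta=0.08$, and $n_{k+1}=n_k^{13}$. Then $\ln\ln\ln n_k\sim\ln k$. Let $\U_k$ be the set of all depths admissible for $n_k$, so that $K_k\asymp\ln n_k$. Put $\Gamma_k=\delta\Lambda^*_{n_k}$, where $\delta>0$ is small.

If $\ln\ln n_k$ is the larger term of $\Lambda^*_{n_k}$, the second bound in \eqref{error} is at least $1/2$ for large $k$. Otherwise
$$\frac{c\Gamma_ks_{n_k}}{K_k\ln n_k}\leq c\delta\ln\ln\ln n_k\leq\ln k.$$
In both cases $e_k\geq1/(2k)$ for large $k$, and Lemma \ref{fixed} applies.

The bump of stage $k$ has Lipschitz constant $2^{u_k+1}\varepsilon_k\leq2n_k^{0.28-0.32}$. These constants are summable, so $r$ is Lipschitz. The bandwidth $h=2^{-u_k-1}$ is allowed in ${\cal R}_{n_k}$, and $r^{(k)}$ is constant on the ball of radius $h$. By \eqref{tail} and (H4),
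$${\cal R}_{n_k}(\Lambda'_{n_k})\leq2n_k^{-4}+c\,(\Lambda'_{n_k}/\Gamma_k)^{1/2}\varepsilon_k=o(\varepsilon_k).$$
Almost surely the error is at least $\varepsilon_k/3$ for infinitely many $k$, and (ii) follows.\hfill$\square$

\end{document}
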